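# Multiscale estimation of conditional marginal excess moments under tail dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional marginal excess moment of order $\beta>0$ is the $\beta$-th moment of the excess of a risk over its $(1-p)$-quantile, given a covariate and given that a second risk exceeds its own $(1-p)$-quantile. Goegebeur, Guillou, Ho and Qin (2023) proved asymptotic normality of an extrapolating estimator when both risks are of Pareto type and the first has index $0<\gamma<1/(2\beta)$. We construct an estimator whose threshold and bandwidth change with the size of the excess. Under tail dependence and explicit bias conditions, it is asymptotically normal for every real $\gamma<1/\beta$. It needs no tail model for the second risk and no differentiability of the tail copula. Over classes with polynomial second order rates and Hölder-type covariate effects, and for polynomially small $p\le 1/n$, we determine the minimax exponent and attain it when the class parameters are known. The exponent has a phase transition whose location depends on the dimension of the covariate. In part of the range, no estimator that pools the responses in a single window attains it.

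## 1 Introduction

A loss matters most when it occurs together with other large losses, and several risk measures are designed to quantify this. Cai et al. (2015) estimated the marginal expected shortfall at levels beyond the range of the data. Das and Fasen-Hartmann (2018) studied the marginal mean excess, and Goegebeur et al. (2021) introduced covariates into the marginal expected shortfall.

Let $(Y^{(1)},Y^{(2)})$ be two risks observed with a covariate $X\in\mathbb R^d$. Write $F_j(\cdot|x)=1-\bar F_j(\cdot|x)$ for the conditional distribution functions, and $U_j(t|x)=\inf\{y:F_j(y|x)\ge1-1/t\}$. Goegebeur, Guillou, Ho and Qin (2023), henceforth GGHQ, introduced the conditional marginal excess moment
$$\theta_{\beta,p}=\mathbb E\Big[\big(Y^{(1)}-U_1(1/p|x_0)\big)_+^\beta\,\Big|\,Y^{(2)}>U_2(1/p|x_0),\,X=x_0\Big].\tag{1}$$
Their main result, Theorem 2, is the asymptotic normality of a Weissman-type estimator of (1). It assumes two Pareto-type margins, a differentiable tail copula, and $0<\beta\gamma<1/2$, where $\gamma$ is the extreme value index of $F_1(\cdot|x_0)$. The last restriction matters in practice. Their insurance data have $\gamma$ between $0.30$ and $0.35$, which leaves the second moment without a confidence interval.

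Similar restrictions have been relaxed for related quantities without covariates. Cai et al. (2017) change the target by taking logarithms. Padoan et al. (2023) avoid second moments when the conditioning variable is the sum of tail-equivalent risks. Zhong and Hou (2025) treat the CoES for $0<\gamma<1$, using its asymptotic proportionality to a quantile. Daouia et al. (2025) treat the univariate expected shortfall in the general max-domain of attraction, and Goegebeur et al. (2024) consider marginal excess moments for Weibull-type tails. We know of no Gaussian limit for (1) when $\beta\gamma\ge1/2$, and of no lower bound for its estimation.

We keep the assumption of tail dependence and obtain the following with a new estimator.

* Asymptotic normality holds for every real $\gamma<1/\beta$, under explicit bias conditions (Theorem 2). In the extrapolation regime these conditions are implied by those of GGHQ.
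* Over the classes of Section 4, the estimator attains the minimax exponent, with tuning that depends on the class (Theorem 3). For a common Hölder exponent, this is polynomially faster than any rate allowed by GGHQ, even when $\beta\gamma<1/2$.
* For $\beta\ge1$, the second margin may have half the Hölder exponent of the other components without changing the minimax exponent.
* In part of the range, the minimax exponent cannot be reached by applying any covariate-free method to the responses in one window.

The idea is as follows. The quantity (1) is approximately a marginal factor times an integral of the tail copula $R(s,1)$, with a weight of order $s^{-\beta\gamma-1}$ when $\gamma>0$. The empirical tail copula has standard deviation of order $\sqrt s$, which produces the barrier $\beta\gamma=1/2$. We estimate $R(s,1)$ with a separate threshold and bandwidth on each dyadic range of $s$. Small values of $s$ can then use more data, at the price of a bias which (1) tolerates.

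Some ingredients are borrowed. The product of a marginal factor and a rank statistic appears in Cai et al. (2015). Using homogeneity to move a set towards the data is the device of de Haan and Sinha (1999). Bücher et al. (2014) showed that empirical tail dependence processes converge in integral metrics without differentiability assumptions. The lower bounds use two-point arguments, as in Hall and Welsh (1984) and Drees and Huang (1998).

Section 2 treats the dependence factor, Section 3 the extrapolation, and Section 4 the optimal rates. Auxiliary results are in Section 5, and the main results are proved in Section 6.

## 2 Estimator for the dependence factor

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i=1,\dots,n$, be independent copies of $(Y^{(1)},Y^{(2)},X)$. Throughout, $x$ ranges over the support of $X$ and all $F_j(\cdot|x)$ are continuous. Put $V^{(j)}=\bar F_j(Y^{(j)}|X)$, $U=U_1(\cdot|x_0)$, $\beta_*=\beta\wedge1$, $D_\gamma(z)=\int_1^zu^{\gamma-1}du$, and
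$$R_t(y_1,y_2|x)=t\,\mathbb P(V^{(1)}\le y_1/t,\ V^{(2)}\le y_2/t\,|\,X=x).$$
In the following assumptions $M\ge4$ is a constant.

**Assumption $(\mathcal X)$** *With $\pi(h)=\mathbb P(\|X-x_0\|\le h)$, the ratio $\pi(h)/h^d$ lies in $[1/M,M]$ for $h\le1/M$ and converges as $h\to0$.*

**Assumption $(\mathcal D)$** *There are $\gamma\in\mathbb R$, a positive function $a$ and a nonincreasing function $A$ tending to zero such that, for $t\ge M$,*
$$\sup_{1/2\le z\le8}\Big|\frac{U(tz)-U(t)}{a(t)}-D_\gamma(z)\Big|\le A(t).$$

This says only that $F_1(\cdot|x_0)$ lies in a max-domain of attraction, and gives a name to the rate of convergence.

**Assumption $(\mathcal S)$** *For all $y_1,y_2>0$, $R_t(y_1,y_2|x)\to R(y_1,y_2)$ as $t\to\infty$ and $x\to x_0$, and $R(1,1)\ge1/M$. There are $\kappa\in[0,1]$, $\tau<0$ and $\eta>0$ such that*
$$|R_t(y,1|x)-R(y,1)|\le My^\kappa\big(t^\tau+\|x-x_0\|^\eta\big)$$
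*for $0<y\le8$, $t\ge M$ and $\|x-x_0\|\le1/M$.*

GGHQ impose such a bound with $\kappa>\beta\gamma$ and uniformly for large $y$, which forces $\lim_{y\to\infty}R(y,1)=1$. We need neither requirement.

A tail copula is concave and homogeneous of order one (de Haan and Ferreira, 2006, Chapter 6). Hence $\phi(s):=R(s,1)$ is concave, its right derivative $\phi'$ takes values in $[0,1]$, and $s/M\le\phi(s)\le s$ on $(0,1]$. Define the dependence factor
$$\Lambda(\gamma)=\int_0^1\phi(s)w_\gamma(s)\,ds,\qquad w_\gamma(s)=\beta D_\gamma(1/s)^{\beta-1}s^{-\gamma-1}.\tag{2}$$
It is finite if and only if $\beta\gamma<1$. We assume this from now on, and fix a number $\xi$ with
$$\beta\gamma_+<\xi<1 .$$

**Lemma 1** *Assume $(\mathcal D)$ and $(\mathcal S)$. For $t$ large, $z\ge1$ and $p$ small,*
$$\Big|\ln\frac{a(tz)}{z^\gamma a(t)}\Big|\le CA(t)(1+\ln z),\qquad \Big|\frac{\theta_{\beta,p}}{a(1/p)^\beta}-\Lambda(\gamma)\Big|\le C\{A(1/p)+b(p)\},$$
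*where $b(p)=\sum_{l\ge0}2^{\xi l}\min(2^{-l},2^{-\kappa l}p^{|\tau|})$.*

To estimate $\Lambda$, take a level $q=k/n$, a bandwidth $h$, and two fixed real numbers $\lambda<1$ and $\mu$. For $l\ge0$ set
$$I_l=(2^{-l-1},2^{-l}],\qquad q_l=2^{\lambda l}q,\qquad h_l=2^{\mu l}h .$$
Window $l$ consists of the $m_l$ observations with $\|X_i-x_0\|\le h_l$. Let $r^{(j)}_{l,i}$ be the rank of $Y_i^{(j)}$ in this window, the largest value having rank one. For $s\in I_l$ define
$$\hat\phi(s)=\frac1{m_lq_l}\sum_{i\in\text{window }l}\mathbb 1\{r^{(1)}_{l,i}\le m_lq_ls,\ r^{(2)}_{l,i}\le m_lq_l\},\qquad \hat\Lambda(g)=\int_0^1\hat\phi(s)w_g(s)\,ds,\tag{3}$$
with $\hat\phi(s)=0$ if $m_l=0$. Almost surely $0\le\hat\phi(s)\le s$. Since $\lambda<1$, the function $\hat\phi$ vanishes near zero, so only finitely many windows contribute.

The effect of the covariate on the margins is measured by
$$\omega_j(h,u)=1\wedge\sup\Big\{\Big|\frac{\bar F_j(y|x)}{\bar F_j(y|x_0)}-1\Big|:\ \|x-x_0\|\le h,\ \frac u8\le\bar F_j(y|x_0)\le8u\Big\},$$
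with $\sup\emptyset=0$. Put $e_l=q_l^{|\tau|}+h_l^\eta$ and $\delta_l=\omega_1(h_l,2^{-l}q_l)+\omega_2(h_l,q_l)$. The effective sample size and the bias bound are
$$N=nq\,\pi(h),\qquad B_n=\sum_{l\ge0}2^{\xi l}\min\big(2^{-l},\ 2^{-\kappa l}e_l+2^{-l}\delta_l^{1+\beta_*}\big).\tag{4}$$
The margins enter $B_n$ with the power $1+\beta_*$, because their first order effect cancels.

Let $W(y_1,y_2,v)$ be a centered Gaussian process with covariance $R(y_1\wedge\bar y_1,y_2\wedge\bar y_2)(v\wedge\bar v)$, where by convention $R(y,\infty)=R(\infty,y)=y$. Put $R_1(s)=\phi'(s)$ and $R_2(s)=\phi(s)-s\phi'(s)\in[0,s]$. For $s\in I_l$, with $t=2^{\lambda l}$ and $v=2^{\mu dl}$, let
$$Z(s)=\frac{W(ts,t,v)-R_1(s)W(ts,\infty,v)-R_2(s)W(\infty,t,v)}{tv}.$$

**Theorem 1** *Assume $(\mathcal X)$, $(\mathcal D)$, $(\mathcal S)$, $\beta\gamma_+<\xi<1$ and $\lambda+\mu d>2\xi-1$. If $q\to0$, $h\to0$, $N\to\infty$ and $\sqrt NB_n\to0$, then*
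$$\sqrt N\Big(\frac{\hat\Lambda(\gamma)}{\Lambda(\gamma)}-1\Big)\rightsquigarrow\mathbb W:=\frac1{\Lambda(\gamma)}\int_0^1Z(s)w_\gamma(s)\,ds,$$
*a centered Gaussian variable with finite variance.*

## 3 Estimator for the extreme case

The first margin is estimated with its own level $\tilde q=\tilde k/n\to0$ and bandwidth $\tilde h\to0$, where $\tilde N=\tilde k\,\pi(\tilde h)\to\infty$. Given estimators $\hat\gamma$ of $\gamma$ and $\hat a$ of $a(1/\tilde q)$, Lemma 1 suggests the Weissman-type estimator
$$\hat\theta_{\beta,p}=\hat a^{\,\beta}\Big(\frac{\tilde k}{np}\Big)^{\beta\hat\gamma}\hat\Lambda(\hat\gamma).\tag{5}$$

**Assumption $(\mathcal M)$** *We have $\hat a/a(1/\tilde q)=1+O_{\mathbb P}(\tilde N^{-1/2})$ and*
$$\hat\gamma-\gamma=\tilde N^{-1}\sum_{i=1}^n\psi_n(Y^{(1)}_i,X_i)+o_{\mathbb P}(\tilde N^{-1/2}),$$
*where $\mathbb E\psi_n=0$, $n\mathbb E\psi_n^2/\tilde N\to\sigma^2$ and $n\mathbb E\psi_n^4=O(\tilde N)$.*

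Local versions of the estimators of Pickands (1975) and Hill (1975) qualify; see Daouia et al. (2013) for kernel versions of the former. Let $Y_{[1]}\ge Y_{[2]}\ge\dots$ be the $\tilde m$ values $Y_i^{(1)}$ with $\|X_i-x_0\|\le\tilde h$. Put $i_z=\lceil\tilde m\tilde q/z\rceil$ and $Q_z=Y_{[i_z]}$.

**Proposition 1** *Assume $(\mathcal X)$ and $(\mathcal D)$.*

*(a) If $\sqrt{\tilde N}\{A(1/\tilde q)+\omega_1(\tilde h,\tilde q)\}\to0$, then $(\mathcal M)$ holds for*
$$\hat\gamma=\log_2\frac{Q_4-Q_2}{Q_2-Q_1},\qquad\hat a=\frac{Q_2-Q_1}{D_{\hat\gamma}(2)},\qquad\sigma^2=\frac{2^{2\gamma+1}+1}{(D_\gamma(2)\ln2)^2}.$$

*(b) Let $\gamma>0$ and $a(t)=\gamma a_0t^\gamma$. Suppose that $\bar F_1(a_0u^{-\gamma}|x)/u=1+o(\tilde N^{-1/2})$, uniformly in $\|x-x_0\|\le\tilde h$ and $u\in[n^{-3},8\tilde q]$. Then $(\mathcal M)$ holds for $\hat\gamma=i_1^{-1}\sum_{i\le i_1}\ln(Y_{[i]}/Q_1)$ and $\hat a=\hat\gamma Q_1$, with $\sigma=\gamma$.*

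Our main result is the following.

**Theorem 2** *Let $\gamma$ be any real number with $\beta\gamma<1$. Assume the conditions of Theorem 1 and $(\mathcal M)$. With $L_n=\ln\{\tilde k/(np)\}$, suppose that*
$$L_n\to\infty,\quad\frac{L_n}{\sqrt{\tilde N}}\to0,\quad\sqrt{\tilde N}A(1/\tilde q)\to0,\quad\sqrt N\,b(p)\to0,\quad L_n\sqrt{N/\tilde N}\to r\in[0,\infty].$$
*Then, with $K_n=\min(\sqrt N,\sqrt{\tilde N}/L_n)$,*
$$K_n\Big(\frac{\hat\theta_{\beta,p}}{\theta_{\beta,p}}-1\Big)\rightsquigarrow\min(r,1)\,\beta\sigma\,\mathbb G+\min(1,1/r)\,\mathbb W,$$
*where $\mathbb G$ is standard normal and independent of $\mathbb W$.*

The condition $L_n\to\infty$ defines the extrapolation regime. It holds whenever $p=O(1/n)$.

**Remark 1** In this regime the hypotheses of Theorem 2 of GGHQ imply ours. We use their notation for the Hölder exponents and second order parameters. Comparing the three factors of their Pareto-type survival functions at $x$ and at $x_0$ gives, for every $\varepsilon>0$ and small $h,u$,
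$$\omega_j(h,u)\le C\big\{h^{\eta_{A_j}\wedge\eta_{\gamma_j}}\ln(1/u)+h^{\eta_{B_j}\wedge\eta_{\varepsilon_j}}u^{\beta_j(x_0)\gamma_j(x_0)-\varepsilon}\big\}.$$
Our assumptions hold with $A(t)=Ct^{-\beta_1(x_0)\gamma+\varepsilon}$, $\eta=\eta_R$, and their $\kappa$ replaced by $\kappa\wedge1$. Take $\lambda=\mu=0$, $\tilde h=h$, $\tilde k=k_1$ and $\xi<\min(\kappa,1/2)$. The first four and the sixth terms of their lower bound on the bandwidth exponent give $\sqrt N\{B_n+b(p)\}\to0$. The last two give $\sqrt{\tilde N}A(1/\tilde q)\to0$ and the condition of Proposition 1(b). Finally, $K_n$ is at least of the order of their normalization.

**Remark 2** Confidence intervals need no variance estimate. Split the sample into $J\ge2$ equal groups, with $J$ fixed. Compute (5) in each group with the same levels and bandwidths, using Proposition 1. The $J$ logarithms are independent and asymptotically normal around $\ln\theta_{\beta,p}$. If the limiting variance is positive, Student's interval with $J-1$ degrees of freedom is therefore asymptotically exact, as in Ibragimov and Müller (2010).

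## 4 Optimal rates

Fix $\underline\gamma<\bar\gamma<1/\beta$ and $\rho<0$, as well as $\kappa,\tau,\eta$ and $M$. Let $\eta_1=\eta$ and fix $\eta_2\in[\eta/(1+\beta_*),\eta]$. Denote by $\mathcal P$ the class of models satisfying $(\mathcal X)$, $(\mathcal D)$ and $(\mathcal S)$ with
$$\gamma\in[\underline\gamma,\bar\gamma],\qquad A(t)=Mt^\rho,\qquad\omega_j(h,u)\le Mh^{\eta_j}\ln(1/u)\quad(h,u\le1/M,\ j=1,2).$$
Put $\bar\xi=\beta\bar\gamma_+$, $\nu=1/|\tau|+d/\eta$, $\tilde\nu=1/|\rho|+d/\eta$, and
$$\alpha^*=\min\Big\{\frac1{2+\tilde\nu},\ \frac1{2+\nu},\ \frac{1-\bar\xi}{1+(1-\kappa)\nu}\Big\},\qquad\alpha^\circ=\Big\{\frac d\eta+\frac{1+(1-\kappa)/|\tau|}{1-\bar\xi}\Big\}^{-1}.\tag{6}$$
Call an estimator *single-window* if it is a function only of the pairs $(Y_i^{(1)},Y_i^{(2)})$ with $\|X_i-x_0\|\le h$, for some deterministic $h=h(n)$.

**Theorem 3** *Let $p\le1/n$ and $\ln(1/p)=O(\ln n)$.*

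*(a) For every $\alpha<\alpha^*$ there are tuning parameters, depending only on $n$, $\alpha$ and the parameters of $\mathcal P$, such that (5) with the estimators of Proposition 1(a) satisfies*
$$\sup_{P\in\mathcal P}P\big(|\hat\theta_{\beta,p}/\theta_{\beta,p}-1|>n^{-\alpha}\big)\to0 .$$
*With these parameters Theorems 1 and 2 apply to every $P\in\mathcal P$, and $K_n/n^\alpha\to\infty$.*

*(b) There is $c>0$ such that every sequence of estimators $\check\theta$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\check\theta/\theta_{\beta,p}-1|>cn^{-\alpha^*}\big)\ge1/4 .$$

*(c) For single-window estimators, (b) also holds with $\alpha^\circ$ in place of $\alpha^*$.*

Thus $\alpha^*$ is the minimax exponent. We do not determine logarithmic factors. The third term of $\alpha^*$ is smaller than the second exactly when
$$\bar\xi>\frac{1+\kappa\nu}{2+\nu}.$$
For $\kappa>1/2$ this threshold exceeds $1/2$ and increases with $d$.

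For comparison, take all Hölder exponents of GGHQ equal to $\eta$, and let $\rho=-\beta_1(x_0)\gamma$. Write $kh^d=n^{2e+o(1)}$, $k/n=n^{-u+o(1)}$ and $h=n^{-\Delta+o(1)}$, so that $2e+u+\Delta d=1$. Their conditions require $e<u|\tau|$, $e<u\beta\gamma|\rho|$ and $e<\Delta\eta(1-\beta\gamma)$. Their exponent is therefore below
$$\Big\{2+\max\Big(\frac1{|\tau|},\frac1{\beta\gamma|\rho|}\Big)+\frac d{(1-\beta\gamma)\eta}\Big\}^{-1}.$$
In their range $\beta\gamma<\min(\kappa,1/2)$, and with $\bar\gamma=\gamma$, we have $\alpha^*=\{2+\max(1/|\tau|,1/|\rho|)+d/\eta\}^{-1}$, which is strictly larger.

For example, let $d=\eta=\kappa=1$ and $\tau=\rho=-1$. The exponent of GGHQ is below $1/6$ and requires $\beta\gamma<1/2$, whereas $\alpha^*=\min(1/4,1-\bar\xi)$. Here $\alpha^\circ<\alpha^*$ for every $\bar\xi>2/3$.

When $\gamma<0$, the bound on $\omega_1$ in $\mathcal P$ leaves almost no room for the endpoint to vary with $x$. Theorems 1 and 2 do not use that bound.

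## 5 Preliminary results

Constants $c,C>0$ do not depend on $n$, $l$ or $s$, and can be chosen uniformly over $\mathcal P$.

With $u=\ln(1/s)$ we have $D_g(1/s)=\int_0^ue^{gv}dv$. For $g$ in a compact set this gives
$$w_g(s)\le Cs^{-1-\beta g_+}u^\beta(1+1/u),\qquad|\partial_g\ln w_g(s)|\le Cu.$$
Hence, for $g$ in a neighbourhood of $\gamma$,
$$w_g(s)+|\partial_gw_g(s)|\le C\bar w(s),\qquad\bar w(s):=s^{-1-\xi}(1-s)^{\beta_*-1},\qquad\int_{I_l}\bar w\le C2^{\xi l}.\tag{7}$$

For a window of radius $h$, let $\bar G_j(z)=\mathbb P(Y^{(j)}>z\,|\,\|X-x_0\|\le h)$ and $S^{(j)}=\bar G_j(Y^{(j)})$. Given that $X$ is in the window, $S^{(j)}$ is uniform on $(0,1)$.

Suppose that $8u<1$ and $\omega_j(h,u)\le1/4$. At points where $\bar F_j(\cdot|x_0)$ equals $8u$ and $u/8$, the function $\bar G_j$ is at least $6u$ and at most $5u/32$, respectively. By monotonicity, $\bar G_j(z)\in[u/5,2u]$ implies $\bar F_j(z|x_0)\in[u/8,8u]$, and therefore
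$$\big|\ln\{\bar F_j(z|x)/\bar G_j(z)\}\big|\le3\omega_j(h,u)\qquad\text{for }\|x-x_0\|\le h.\tag{8}$$

Call $l$ *regular* if $q_l$, $h_l$ and $\delta_l$ are at most $1/(32M)$. For such $l$, let $\mathbb E_l$ denote expectation given $\|X-x_0\|\le h_l$, and let $\bar G_j$ and $S^{(j)}$ refer to this window. For $y\in\mathcal Q_l=[2^{-l-2},2^{1-l}]\times[1/2,2]$ put
$$z_j=\inf\{z:\bar G_j(z)\le q_ly_j\},\qquad v_j(y_j)=\bar F_j(z_j|X)/q_l .$$
By construction and by (8),
$$v_j\text{ is nondecreasing},\qquad\mathbb E_lv_j(y_j)=y_j,\qquad|\ln(v_j(y_j)/y_j)|\le3\delta_l.\tag{9}$$
Within the window, the events $\{S^{(j)}\le q_ly_j\}$ and $\{V^{(j)}\le q_lv_j(y_j)\}$ agree almost surely. Define
$$R_l^\circ(y)=q_l^{-1}\,\mathbb E_l\mathbb 1\{S^{(1)}\le q_ly_1,\ S^{(2)}\le q_ly_2\},\qquad R_l^*(y)=\mathbb E_lR(v_1(y_1),v_2(y_2)).$$

**Lemma 2** *Assume $(\mathcal S)$. For regular $l$ and $y,y'\in\mathcal Q_l$:*

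*(a) $|R^\circ_l(y)-R^*_l(y)|\le C2^{-\kappa l}e_l$.*

*(b) $|R_l^*(y)-R_l^*(y')|\le|y_1-y_1'|+C2^{-l}|y_2-y_2'|$.*

*(c) $\int_{I_l}|R_l^*(s,1)-\phi(s)|\,\bar w(s)\,ds\le C2^{(\xi-1)l}\delta_l^{1+\beta_*}$.*

*(d) Fix $l$ and a point $s\in I_l$ at which $\phi$ is differentiable. As $\delta_l\to0$ and $y\to(s,1)$,*
$$R^*_l(y)-R^*_l(s,1)=R_1(s)(y_1-s)+R_2(s)(y_2-1)+o(|y_1-s|+|y_2-1|).$$

Next, let $N_l=nq_l\pi(h_l)$ and, for $s\in I_l$,
$$f_s(y)=\mathbb 1\{y_1\le s,y_2\le1\}-R_1(s)\mathbb 1\{y_1\le s\}-R_2(s)\mathbb 1\{y_2\le1\},$$
$$Z_n(s)=\frac{\sqrt N}{N_l}\sum_{i\in\text{window }l}\big\{f_s(S_i/q_l)-\mathbb E_lf_s(S/q_l)\big\}.$$

**Lemma 3** *Assume $(\mathcal X)$ and $(\mathcal S)$.*

*(a) For regular $l$ and $s\in I_l$,* $\ \|\hat\phi(s)-R^*_l(s,1)\|_{L^2}\le C\{(2^lN_l)^{-1/2}+2^{-\kappa l}e_l\}$.

*(b) Under the conditions of Theorem 1, for fixed $l$ and $s\in I_l$ at which $\phi$ is differentiable,*
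$$\sqrt N\{\hat\phi(s)-R^*_l(s,1)\}=Z_n(s)+o_{\mathbb P}(1).$$

**Proposition 2** *Assume $(\mathcal X)$, $(\mathcal S)$, $h\le1/M$ and $\varepsilon_0:=(1+\lambda+\mu d)/2-\xi>0$. For every integer $L\ge0$, with $C$ independent of $L$,*
$$\mathbb E\int_0^{2^{-L}}|\hat\phi-\phi|\,\bar w\le C\big(2^{-\varepsilon_0L}N^{-1/2}+B_n\big).$$

### 5.1 Proof of Lemma 2

By (9), $v_2\in[1/4,4]$, $v_1\le2^{2-l}$ and $v_1/v_2\le2^{3-l}$.

(a) We have $R^\circ_l(y)=\mathbb E_lR_{1/q_l}(v_1,v_2|X)$. Now use $R_t(v_1,v_2|x)=v_2R_{t/v_2}(v_1/v_2,1|x)$, the identity $R(v_1,v_2)=v_2\phi(v_1/v_2)$, and $(\mathcal S)$.

(b) The function $R$ is 1-Lipschitz in its first argument. The function $R(v_1,\cdot)$ is concave, nondecreasing and takes values in $[0,v_1]$, so its slope on $[1/4,\infty)$ is at most $4v_1$. It remains to note that (9) gives
$$\mathbb E_l|v_j(y_j)-v_j(y_j')|=|y_j-y_j'|.\tag{10}$$

(c) Take $y=(s,1)$ and put $J(s)=\phi'(se^{-6\delta_l})-\phi'(se^{6\delta_l})$. By concavity and (9),
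$$\big|v_2\phi(v_1/v_2)-v_2\phi(s)-\phi'(s)(v_1-sv_2)\big|\le|v_1-sv_2|\,J(s)\le Cs\delta_lJ(s).$$
Since $\mathbb E_lv_2=1$ and $\mathbb E_l(v_1-sv_2)=0$, the linear term disappears on averaging, and
$$|R_l^*(s,1)-\phi(s)|\le Cs\delta_lJ(s).$$
The measure $-d\phi'$ has mass at most one. Fubini's theorem therefore gives
$$\int_{I_l}J\bar w\le\sup_{u>0}\int_{I_l\cap[ue^{-6\delta_l},\,ue^{6\delta_l}]}\bar w\le C2^{\xi l}\delta_l^{\beta_*}.$$

(d) By concavity, $\phi'$ is continuous at $s$. Hence the one-sided partial derivatives of $R(v)=v_2\phi(v_1/v_2)$ tend to $R_1(s)$ and $R_2(s)$ as $v\to(s,1)$. Expand the increment of $R$ between $(v_1(s),v_2(1))$ and $(v_1(y_1),v_2(y_2))$, one coordinate at a time, and average using (9) and (10). ∎

### 5.2 Proof of Lemma 3

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC class with envelope $F$, the supremum of the empirical process has $L^2$ norm at most $C\|F\|_{L^2}$, where $C$ depends only on the VC index.

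Condition on $m_l=m$ and put $\bar k=mq_l$. The observations in the window are then independent and identically distributed. Let
$$T(y)=\bar k^{-1}\sum_i\mathbb 1\{S_i^{(1)}\le q_ly_1,\ S_i^{(2)}\le q_ly_2\},$$
which has mean $R_l^\circ(y)$, and let $T_1,T_2$ be its margins.

(a) Both $\hat\phi(s)$ and $R^*_l(s,1)$ lie in $[0,s]$. If $\bar ks<1$, their squared difference is thus at most $\min(s^2,s/\bar k)$.

Suppose that $\bar ks\ge1$. Then $\hat\phi(s)=T(\hat y)$, where $q_l\hat y_1$ is the $\lfloor\bar ks\rfloor$-th smallest $S^{(1)}_i$ and $q_l\hat y_2$ is the $\lfloor\bar k\rfloor$-th smallest $S_i^{(2)}$. The $i$-th uniform order statistic has mean $i/(m+1)$ and variance at most $i/m^2$. Hence
$$\mathbb E(\hat y_1-s)^2\le Cs/\bar k,\qquad\mathbb E(\hat y_2-1)^2\le C/\bar k.\tag{11}$$
So $\hat y\notin\mathcal Q_l$ has probability at most $C/(\bar ks)$, and this event contributes at most $Cs/\bar k$ to the mean square. On its complement, Lemma 2(a,b) gives
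$$|\hat\phi(s)-R_l^*(s,1)|\le\sup_{\mathcal Q_l}|T-R^\circ_l|+C2^{-\kappa l}e_l+|\hat y_1-s|+Cs|\hat y_2-1|.$$
With the envelope $\mathbb 1\{S^{(1)}\le2^{1-l}q_l\}$, the supremum has $L^2$ norm at most $C(s/\bar k)^{1/2}$.

In all cases, including $m=0$, the conditional mean square is therefore at most
$$C\Big\{\frac s{(m+1)q_l}+4^{-\kappa l}e_l^2\Big\}.$$
The claim follows from the binomial inequality $\mathbb E(m_l+1)^{-1}\le1/(n\pi(h_l))$.

(b) For fixed $l$, the condition $\sqrt NB_n\to0$ gives $\sqrt N(e_l+\delta_l^{1+\beta_*})\to0$, so $l$ is eventually regular. Also $N_l/N\to2^{(\lambda+\mu d)l}$ and $\bar k/N_l\to1$ in probability.

Consider the increments of the indicators between $(s,1)$ and the points $y$ with $|y_1-s|,|y_2-1|\le\varepsilon$. They have an envelope with squared $L^2$ norm at most $4\varepsilon q_l$. Since $\varepsilon$ is arbitrary, the maximal inequality and (11) give
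$$(T-R_l^\circ)(\hat y)=(T-R_l^\circ)(s,1)+o_{\mathbb P}(\bar k^{-1/2}).$$
The same argument applies to $T_1$ and $T_2$. As $T_1(\hat y_1)=s+O(1/\bar k)$ and $T_2(\hat y_2)=1+O(1/\bar k)$, it yields
$$\hat y_1-s=-\{T_1(s)-s\}+o_{\mathbb P}(\bar k^{-1/2}),\qquad\hat y_2-1=-\{T_2(1)-1\}+o_{\mathbb P}(\bar k^{-1/2}).\tag{12}$$
Replace $R^\circ_l(\hat y)$ by $R^*_l(\hat y)$ using Lemma 2(a), expand by Lemma 2(d), and insert (12). This gives (b). ∎

### 5.3 Proof of Proposition 2

Since $|\hat\phi(s)-\phi(s)|\le s$, block $I_l$ always contributes at most $C2^{(\xi-1)l}$. If $l$ is not regular, this is at most a constant times the $l$-th term of $B_n$, because $\kappa\le1$.

If $l$ is regular, then $N_l\ge M^{-2}2^{(\lambda+\mu d)l}N$. By (7) and Lemmas 2(c) and 3(a), the contribution is also at most
$$C2^{-\varepsilon_0l}N^{-1/2}+C2^{\xi l}\big(2^{-\kappa l}e_l+2^{-l}\delta_l^{1+\beta_*}\big).$$
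Take the smaller of the two bounds and sum over $l\ge L$. ∎

## 6 Proof of the main results

### 6.1 Proof of Lemma 1

For $z\in[1,2]$, evaluate $U(2zt)-U(zt)$ by $(\mathcal D)$, once at $t$ and once at $zt$:
$$a(t)\{z^\gamma D_\gamma(2)+O(A(t))\}=a(zt)\{D_\gamma(2)+O(A(t))\}.$$
This is the first claim for $z\le2$. The general case follows by iteration, as $A$ is nonincreasing.

For $z\ge2$, cut $[1,z]$ at points $z_i$ with successive ratios in $[2,4]$. By $(\mathcal D)$ at $tz_i$ and the first claim,
$$U(tz_{i+1})-U(tz_i)=a(t)\{D_\gamma(z_{i+1})-D_\gamma(z_i)\}\,e^{O(A(t)\ln z)}.$$
Put $t=1/p$ and $H(s)=\{U(t/s)-U(t)\}/a(t)$. Summing over $i$ gives, for $s\le1/2$ and $t$ large,
$$|H(s)^\beta-D_\gamma(1/s)^\beta|\le CA(t)\ln(1/s)\,s^{-CA(t)}D_\gamma(1/s)^\beta\le CA(t)s^{-\xi}.$$
For $s>1/2$ we have $|H(s)-D_\gamma(1/s)|\le A(t)$, so the left side is at most $CA(t)(1-s)^{\beta_*-1}$.

Now $\theta_{\beta,p}/a(t)^\beta=\int_0^1H(s)^\beta R_t(ds,1|x_0)$, and the integrating measure is at most Lebesgue measure. Since $D_\gamma(1/s)^\beta=\int_s^1w_\gamma$, Fubini's theorem gives
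$$\frac{\theta_{\beta,p}}{a(t)^\beta}=\int_0^1R_t(s,1|x_0)w_\gamma(s)\,ds+O(A(t)).$$
Finally $|R_t(s,1|x_0)-\phi(s)|\le\min(s,Ms^\kappa p^{|\tau|})$, and (7) completes the proof. ∎

### 6.2 Proof of Theorem 1

Fix $L$ and let $l<L$. A concave function is differentiable outside a countable set. So the remainder in Lemma 3(b) tends to zero in probability for almost every $s\in I_l$. By Lemma 3(a) and the bound $\operatorname{Var}Z_n(s)\le C_L$, it is bounded in $L^2$ uniformly in $n$ and $s$. Its first absolute moment therefore tends to zero. Dominated convergence and Lemma 2(c) give
$$\sqrt N\int_{2^{-L}}^1(\hat\phi-\phi)w_\gamma=\int_{2^{-L}}^1Z_nw_\gamma+o_{\mathbb P}(1)=\frac1{\sqrt N}\sum_{i=1}^n\zeta_{n,i}+o_{\mathbb P}(1).\tag{13}$$
The $\zeta_{n,i}$ are independent, identically distributed and centered, with $|\zeta_{n,i}|\le C_L$ and $n\mathbb E|\zeta_{n,i}|\le C_LN$.

We next compute the limiting variance. The variable $Z_n(s)$ is a linear combination of three centered counts of events
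$$\{\|X-x_0\|\le v^{1/d}h,\ S^{(1)}\le qy_1,\ S^{(2)}\le qy_2\},$$
where $(y_1,y_2,v)$ runs through the three arguments of $W$ in $Z(s)$. By (9), replacing $S^{(j)}$ with $V^{(j)}$ changes such an event by a set of probability $o(N/n)$. By $(\mathcal X)$ and $(\mathcal S)$, the intersection of two such events has probability
$$\frac Nn\{R(y_1\wedge\bar y_1,y_2\wedge\bar y_2)(v\wedge\bar v)+o(1)\}.$$
The centering contributes $O(q)$ to the covariances of $Z_n$, and $N/N_l\to2^{-(\lambda+\mu d)l}$. Thus the covariances of $Z_n$ converge boundedly to those of $Z$ on $(2^{-L},1]$. By Lindeberg's theorem, (13) converges weakly to $\int_{2^{-L}}^1Zw_\gamma$.

On $I_l$ we have $\|Z(s)\|_{L^2}\le C2^{-(1+\lambda+\mu d)l/2}$. By (7), the last integral converges in $L^2$ as $L\to\infty$. By Proposition 2,
$$\limsup_{n\to\infty}\sqrt N\,\mathbb E\int_0^{2^{-L}}|\hat\phi-\phi|w_\gamma\le C2^{-\varepsilon_0L}.$$
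Letting $L\to\infty$ proves the theorem. ∎

### 6.3 Proof of Proposition 1

Use the window of radius $\tilde h$, with $\bar k=\tilde m\tilde q$, so that $\bar k/\tilde N\to1$ in probability. Relations (11) and (12) concern uniform order statistics only. For $z=1,2,4$ they give
$$\hat u_z:=\bar G_1(Q_z)/\tilde q=1/z-\{T_1(1/z)-1/z\}+o_{\mathbb P}(\tilde N^{-1/2}).$$

(a) Put $t=1/\tilde q$ and $u=\bar F_1(Q_z|x_0)$. Then $Q_z$ lies between $U(1/u)$ and the right limit of $U$ at $1/u$. By (8) and $(\mathcal D)$, with probability tending to one,
$$\frac{Q_z-U(t)}{a(t)}=D_\gamma(1/\hat u_z)+O\big(A(t)+\omega_1(\tilde h,\tilde q)\big).\tag{14}$$
The right side equals $D_\gamma(z)+z^\gamma\{zT_1(1/z)-1\}+o_{\mathbb P}(\tilde N^{-1/2})$. The delta method gives the claim on $\hat a$. It also gives the expansion of $\hat\gamma$, with
$$\psi_n=\mathbb 1\{\|X-x_0\|\le\tilde h\}\,\Psi(S^{(1)}/\tilde q),\qquad\Psi=\frac{2^\gamma(g_4-g_2)-(g_2-g_1)}{D_\gamma(2)\ln2},$$
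where $g_z(u)=z\mathbb 1\{u\le1/z\}$. We have $\int\Psi=0$, $\int\Psi^2=\sigma^2$ and $n\mathbb E\psi_n^j=\tilde N\int\Psi^j$. This proves $(\mathcal M)$.

(b) With probability tending to one, $n^{-2}\le\bar G_1(Y_{[i]})\le2\tilde q$ for all $i\le i_1$. On that event, uniformly in $i\le i_1$,
$$\ln Y_{[i]}=\ln a_0-\gamma\ln\bar G_1(Y_{[i]})+o(\tilde N^{-1/2}).$$
Up to terms $o_{\mathbb P}(\tilde N^{-1/2})$ it follows that
$$\hat\gamma/\gamma=\int_0^{\hat u_1}T_1(y)\frac{dy}y=1+\int_0^1T_1(y)\frac{dy}y-T_1(1).$$
This is the required expansion, with $\Psi(u)=\gamma\{\ln(1/u)-1\}\mathbb 1\{u\le1\}$. The formula for $\ln Y_{[i_1]}$ gives the claim on $\hat a$. ∎

### 6.4 Proof of Theorem 2

With $t=1/\tilde q$,
$$\begin{aligned}\ln\frac{\hat\theta_{\beta,p}}{\theta_{\beta,p}}={}&\beta L_n(\hat\gamma-\gamma)+\ln\frac{\hat\Lambda(\gamma)}{\Lambda(\gamma)}+\beta\ln\frac{\hat a}{a(t)}+\ln\frac{\hat\Lambda(\hat\gamma)}{\hat\Lambda(\gamma)}\\&+\beta\ln\frac{a(t)e^{\gamma L_n}}{a(1/p)}+\ln\frac{a(1/p)^\beta\Lambda(\gamma)}{\theta_{\beta,p}}.\end{aligned}\tag{15}$$
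By (7) and $\hat\phi(s)\le s$, the function $\hat\Lambda$ is Lipschitz near $\gamma$ with a deterministic constant. The third and fourth terms are therefore $O_{\mathbb P}(\tilde N^{-1/2})$. By Lemma 1, the last two are $O(L_nA(t)+b(p))$. All four are $o_{\mathbb P}(1/K_n)$.

By $(\mathcal M)$ and Lyapunov's theorem, $\sqrt{\tilde N}(\hat\gamma-\gamma)\rightsquigarrow\sigma\mathbb G$. Also $K_nL_n/\sqrt{\tilde N}\to\min(r,1)$ and $K_n/\sqrt N\to\min(1,1/r)$. Together with Theorem 1, this settles the cases $r=0$ and $r=\infty$.

If $0<r<\infty$, then $N/\tilde N\to0$ because $L_n\to\infty$. For the variables in (13), Hölder's inequality gives
$$\frac{n\mathbb E|\psi_n\zeta_{n,1}|}{\sqrt{N\tilde N}}\le\frac{(n\mathbb E\psi_n^4)^{1/4}(n\mathbb E|\zeta_{n,1}|^{4/3})^{3/4}}{\sqrt{N\tilde N}}\le C_L\Big(\frac N{\tilde N}\Big)^{1/4}\to0 .$$
By the bivariate Lyapunov theorem, $\sqrt{\tilde N}(\hat\gamma-\gamma)$ and (13) converge jointly to independent limits. Let $L\to\infty$ as in Section 6.2, and exponentiate (15). ∎

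### 6.5 Proof of Theorem 3(a)

Choose $\alpha_1\in(\alpha\vee0,\alpha^*)$, and then $\xi\in(\bar\xi,1)$ such that
$$\alpha_1\{1+(1-\kappa)\nu\}<1-\xi.\tag{16}$$
Let $\vartheta_0=\alpha_1\nu/(1-2\alpha_1)$. Since $\alpha_1<1/(2+\nu)$, we have $\vartheta_0<1$. Moreover, (16) is equivalent to $\vartheta_0\{1-\kappa+(2\xi-1)/\nu\}<1-\xi$. We can therefore choose $\vartheta\in(\vartheta_0,1)$ and $\chi\in((2\xi-1)/\nu,1/\nu)$ with
$$\vartheta(1-\kappa+\chi)<1-\xi.$$
Set
$$\epsilon_l=2^{\chi l}n^{-(1-2\alpha_1)/\nu},\qquad q_l=\epsilon_l^{1/|\tau|},\qquad h_l=\epsilon_l^{1/\eta}.$$
Then $\lambda=\chi/|\tau|<1$, $\lambda+\mu d=\chi\nu>2\xi-1$, and $N\asymp n^{2\alpha_1}$.

We have $\delta_l^{1+\beta_*}\le C\epsilon_l(l+\ln n)^2$. If $q_l,h_l\le1/M$, this follows from $\eta_2(1+\beta_*)\ge\eta$. Otherwise $\epsilon_l\ge c$ and it is trivial. The inequality $\min(x,y)\le x^{1-\vartheta}y^\vartheta$ now gives
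$$B_n\le C\epsilon_0^\vartheta\sum_{l\ge0}(l+\ln n)^2\,2^{l\{\xi-1+\vartheta(1-\kappa+\chi)\}}=O(\epsilon_0^\vartheta\ln^2n)=o(n^{-\alpha_1}).$$
By (16) there is also $\vartheta'\in(\alpha_1\nu,1)$ with $\vartheta'(1-\kappa)<1-\xi$. The same inequality gives $b(p)\le Cn^{-|\tau|\vartheta'}=o(n^{-\alpha_1})$.

For the margin, take $\tilde\epsilon=n^{-(1-2\alpha_1)/\tilde\nu}$, $\tilde q=\tilde\epsilon^{1/|\rho|}$ and $\tilde h=\tilde\epsilon^{1/\eta}$. Then $\tilde N\asymp n^{2\alpha_1}$ and $L_n\asymp\ln n$. Since $\alpha_1<1/(2+\tilde\nu)$,
$$A(1/\tilde q)+\omega_1(\tilde h,\tilde q)\le C\tilde\epsilon\ln n=o(n^{-\alpha_1}).$$
So Proposition 1(a) and Theorems 1 and 2 apply, with $K_n\asymp n^{\alpha_1}/\ln n$.

For uniformity, note that $\Lambda(\gamma)\ge c$ on $\mathcal P$. By (11) and (14), $\hat\gamma-\gamma$ and $\hat a/a(1/\tilde q)-1$ are $O_{\mathbb P}(n^{-\alpha_1})$ uniformly on $\mathcal P$. By Proposition 2, so is $\hat\Lambda(\gamma)-\Lambda(\gamma)$. With Lemma 1, every term of (15) is uniformly $O_{\mathbb P}(n^{-\alpha_1}\ln n)$. ∎

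### 6.6 Proof of Theorem 3(b) and (c)

Suppose that two models in $\mathcal P$ have $\chi^2$-divergence at most $(\ln2)/n$ per observation. The $n$-fold products are then at total variation distance at most $1/2$. Suppose also that their targets satisfy $|\theta_1/\theta_0-1|\ge3\varepsilon$, with $\varepsilon\le1/4$. The events $\{|\check\theta/\theta_i-1|\le\varepsilon\}$, $i=0,1$, are then disjoint. Hence, under one of the two models, the relative error exceeds $\varepsilon$ with probability at least $1/4$.

It remains to construct such pairs. Let $X$ be uniform on the unit ball around $x_0$, let $c_0>0$ be a small constant, and put $\varphi_\epsilon(x)=(\epsilon-\|x-x_0\|^\eta)_+$.

*Step 1: the margin.* Fix $\gamma\ne0$ in $[\underline\gamma,\bar\gamma]$. Put $\epsilon=n^{-1/(2+\tilde\nu)}$ and $q=\epsilon^{1/|\rho|}/2$, so that $q\ge p$ for large $n$. Let $Y^{(1)}=Y^{(2)}=D_\gamma(1/S)$. In model $i\in\{0,1\}$, the variable $S$ has conditional density
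$$1+ic_0\varphi_\epsilon(x)\big(\mathbb 1\{u\le q\}-\mathbb 1\{q<u\le2q\}\big),\qquad0<u<1.$$
Then $R_t(y,1|x)=y\wedge1$ and $\omega_j(h,u)\le c_0h^\eta$.

Take $a(t)=\{(1+ic_0\epsilon)t\}^\gamma$. The error in $(\mathcal D)$ vanishes for $t\ge2/q$, and otherwise it is at most $Cc_0\epsilon\le Mt^\rho$. So both models belong to $\mathcal P$.

Their divergence is at most $c_0^2\epsilon^{2+\tilde\nu}=c_0^2/n$, while $\theta_1/\theta_0=(1+c_0\epsilon)^{\beta\gamma}$. This gives the first term of $\alpha^*$.

*Step 2: a family of copulas.* Take $Y^{(1)}=D_{\bar\gamma}(1/V^{(1)})$ and $Y^{(2)}=1/V^{(2)}$. Let $s\in(0,1]$ and $\varpi(v,x)=s/8+\Delta(v,x)$, where
$$|\Delta|\le s/16,\qquad|\Delta(v,x)-\Delta(0,x_0)|\le s^\kappa\big(v^{|\tau|}+\|x-x_0\|^\eta\big).\tag{17}$$
Given $X=x$, draw $V^{(2)}=v$ uniformly on $(0,1)$. If $v\le1/2$, let $V^{(1)}=sv$ with probability $\varpi(v,x)$, and $V^{(1)}=2v$ otherwise. If $v>1/2$, draw $V^{(1)}$ from the density $2\{1-g(u)\}$ on $(0,1)$, where
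$$g(u)=s^{-1}\varpi(u/s,x)\mathbb 1\{u\le s/2\}+\tfrac12\{1-\varpi(u/2,x)\}\le\tfrac34 .$$
Then $V^{(1)}$ is uniform given $X$, so $(\mathcal D)$ holds with zero error and $\omega_j=0$. Call this model $P_{s,\Delta}$.

For $t\ge2y_2$,
$$R_t(y_1,y_2|x)=\int_0^{y_2}\big[\varpi(z/t,x)\mathbb 1\{sz\le y_1\}+\{1-\varpi(z/t,x)\}\mathbb 1\{2z\le y_1\}\big]dz .$$
The limit $R$ is obtained by replacing $\varpi(z/t,x)$ with $\varpi_0=\varpi(0,x_0)$, and $R(1,1)\ge1/2$. For $y_2=1$, the two indicators differ on a set of length at most $\min(1,y_1/s)\le(y_1/s)^\kappa$. So (17) implies $(\mathcal S)$, and $P_{s,\Delta}\in\mathcal P$.

Let $\Gamma(s)=\int_0^sD_{\bar\gamma}(1/u)^\beta du$. If $\Delta(\cdot,x_0)$ is constant on $[0,p]$, then
$$\theta_{\beta,p}=p^{-\beta\bar\gamma}\big\{\varpi_0\Gamma(s)/s+(1-\varpi_0)\Gamma(1)/2\big\}.$$
The expression in braces is at most $\Gamma(1)$. Also $\Gamma(s)/s\ge\max\{\Gamma(1),D_{\bar\gamma}(1/s)^\beta\}\ge cs^{-\bar\xi}$. When $\Delta(0,x_0)\ge0$, the targets $\theta_1$ of $P_{s,\Delta}$ and $\theta_0$ of $P_{s,0}$ therefore satisfy
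$$\theta_1/\theta_0-1\ge c\,\Delta(0,x_0)\,s^{-\bar\xi}.\tag{18}$$

Now suppose that $\Delta(v,x)=\Delta_x\mathbb 1\{v\le q\}$ with $q\le1/2$. On $\{v\le1/2\}$, a Bernoulli parameter $s/8$ changes by $\Delta_x$ on a set of probability $q$. On $\{v>1/2\}$, a density bounded below by $1/2$ changes by at most $2|\Delta_x|(s^{-1}\mathbb 1\{u\le sq\}+\mathbb 1\{u\le2q\})$. So the divergence of $P_{s,\Delta}$ from $P_{s,0}$, given $X=x$, is at most
$$C\Delta_x^2\,q/s.\tag{19}$$

*Step 3: the dependence.* For $\epsilon\le s^{1-\kappa}$, take $q=\epsilon^{1/|\tau|}/2$ and $\Delta_x=c_0s^\kappa\varphi_\epsilon(x)$. Then (17) holds. By (19), the divergence is at most $Cc_0^2\epsilon^{2+\nu}s^{2\kappa-1}$. By (18), the relative separation is at least a constant times $\epsilon s^{\kappa-\bar\xi}$, provided $q\ge p$. Consider the two choices
$$s=1,\ \ \epsilon=n^{-1/(2+\nu)}\qquad\text{and}\qquad s=n^{-1/\{1+(1-\kappa)\nu\}},\ \ \epsilon=s^{1-\kappa}.$$
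In both, $\epsilon^{2+\nu}s^{2\kappa-1}=1/n$, and $q\ge1/n\ge p$ for large $n$. They give the second and third terms of $\alpha^*$. This proves (b).

*Step 4: a single window.* We may assume $h\le1$.

If $h^\eta\ge n^{-\alpha^\circ}$, take $s=1$ and
$$\Delta(v,x)=c_0\Big\{\frac{d\,h^\eta}{d+\eta}-\|x-x_0\|^\eta\Big\}.$$
This satisfies (17) and has mean zero over the window. The conditional law is affine in $\Delta$, so the pooled responses have the same law under $P_{1,\Delta}$ and $P_{1,0}$. By (18), the relative separation is at least a constant times $n^{-\alpha^\circ}$.

If $h^\eta<n^{-\alpha^\circ}$, take
$$s=n^{-\alpha^\circ/(1-\bar\xi)},\qquad q=s^{(1-\kappa)/|\tau|}/2,\qquad\Delta_x=c_0s.$$
Again (17) holds, and $q\ge p$ for large $n$. Since observations outside the window are discarded, (19) bounds the divergence per observation by
$$Cc_0^2h^ds^{1+(1-\kappa)/|\tau|}\le Cc_0^2/n.$$
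By (18), the relative separation is at least a constant times $s^{1-\bar\xi}=n^{-\alpha^\circ}$. This proves (c). ∎

## References

[1] Bücher, A., Segers, J., Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Annals of Statistics* **42** 1598–1634.

[2] Cai, J.J., Chavez-Demoulin, V., Guillou, A. (2017). Modified marginal expected shortfall under asymptotic dependence. *Biometrika* **104** 243–249.

[3] Cai, J.J., Einmahl, J.H.J., de Haan, L., Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *Journal of the Royal Statistical Society, Series B* **77** 417–442.

[4] Daouia, A., Gardes, L., Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli* **19** 2557–2589.

[5] Daouia, A., Stupfler, G., Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

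[6] Das, B., Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. *Journal of Multivariate Analysis* **165** 194–215.

[7] Drees, H., Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis* **64** 25–47.

[8] Goegebeur, Y., Guillou, A., Ho, N.K.L., Qin, J. (2021). Conditional marginal expected shortfall. *Extremes*, doi:10.1007/s10687-020-00403-1.

[9] Goegebeur, Y., Guillou, A., Ho, N.K.L., Qin, J. (2023). Nonparametric estimation of conditional marginal excess moments. *Journal of Multivariate Analysis* **193** 105121.

[10] Goegebeur, Y., Guillou, A., Qin, J. (2024). Estimation of marginal excess moments for Weibull-type distributions. *Extremes*.

[11] de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[12] de Haan, L., Sinha, A.K. (1999). Estimating the probability of a rare event. *Annals of Statistics* **27** 732–759.

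[13] Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* **12** 1079–1084.

[14] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* **3** 1163–1174.

[15] Ibragimov, R., Müller, U.K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* **28** 453–468.

[16] Padoan, S.A., Rizzelli, S., Schiavone, M. (2023). Marginal expected shortfall inference under multivariate regular variation. arXiv:2304.07578.

[17] Pickands, J. (1975). Statistical inference using extreme order statistics. *Annals of Statistics* **3** 119–131.

[18] van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[19] Zhong, Q., Hou, Y. (2025). Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.
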